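# A Short Proof That Adagrad with a Growing Perturbation Converges in Underdetermined Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An underdetermined regression problem has infinitely many solutions, and before asking which one an optimizer selects, one must know that its iterates converge. Rambidis established this for full-gradient diagonal Adagrad with a perturbation $k\epsilon$, $\epsilon>0$, at iteration $k$. We give a half-page proof of his theorem using one expansion of a square and one telescoping sum. It holds for every data matrix, target, starting point and positive step size, and it needs no convergence rate or outside convergence theorem. With the same perturbation, the argument also covers objectives that are bounded below, have a Lipschitz gradient and satisfy the Polyak–Łojasiewicz inequality. Finally, we give a short proof of Rambidis's comparison of Adagrad with gradient descent (small step size, early iterations, zero start), correcting one constant.

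# Chapter 1. Introduction

When a model has more parameters than observations, many parameter vectors fit the data equally well, and the optimizer decides which one is returned. Linear regression is the simplest place to study this *implicit bias*. Gradient descent moves only in the row space of the data matrix, so convergence of its residuals forces convergence of its iterates. Adagrad [5] rescales each coordinate separately and can also move along the null space, where the residual does not detect its motion.

The main convergence theorem of Rambidis's thesis [10, Theorem 5.3.6] rules out an endless drift. It concerns diagonal Adagrad with a perturbation $k\epsilon$ under the square root, started at zero on an underdetermined least-squares problem. It states that the iterates converge to a minimizer for every step size $\eta>0$. The proof passes through four lemmas, which together extract a decay rate from an infinite product of matrices.

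No rate is needed. From some iteration onward, *the length of each step is at most a constant times the decrease in the residual norm that it produces*. The residual norm can only decrease by a finite total amount, so the path has finite length.

## 1.1 Outline

Chapter 2 discusses earlier proofs and the origin of the ideas we use. Chapter 3 fixes notation. Section 4.1 contains the complete proof of the convergence theorem. Sections 4.2 and 4.3 give two supplementary results, on which that proof does not depend. Chapter 5 concludes.

# Chapter 2. Related Works

### Convergence of the Iterates of Adagrad

The proof in [10] is the only one we know of for the growing perturbation. We retain two observations from its Lemma 5.3.2: the perturbation eventually makes the steps small, and bounded gradients keep the preconditioner above a multiple of $k^{-1/2}I$. Both are proved afresh below.

The closest other result is due to Traoré and Pauwels [12]. They use a fixed perturbation and prove that the iterates converge for convex objectives that have a Lipschitz gradient and attain their minimum. They first show that the squared gradients are summable, splitting the coordinates into two classes. They then verify variable metric quasi-Fejér monotonicity and apply a theorem of Combettes and Vũ [4]. Besançon and Le [2] extend this approach to weaker smoothness assumptions. Both papers rely on the preconditioner having a positive definite limit, whereas the preconditioner of [10] tends to zero. Their theorems do not cover the iteration studied here, and we do not reprove their theorems.

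Shah et al. [11] treat general preconditioners in over-parameterized regression. They restrict the step size and assume decay rates in order to control the null-space component. Chakrabarti and Baranwal [3] study the function values of Adagrad under the Polyak–Łojasiewicz inequality, with a fixed perturbation and a small step size.

### Paths of Finite Length

Bounding the length of a gradient trajectory by the decrease of a power of the objective is an idea of Łojasiewicz [6]. Absil, Mahony and Andrews [1] carried it over to discrete descent methods. The gradient inequality relevant to least squares goes back to Polyak [9], and Oymak and Soltanolkotabi [8] bound the path length of gradient descent by the residual norm in over-parameterized problems. Our telescoping step is this classical device. Our contribution is to observe that it applies directly to the iteration of [10] and replaces all of the product and rate estimates there.

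# Chapter 3. Background

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the semidefinite order.

## 3.1 Least Squares

For $A\in\mathbb R^{n\times d}$ and $\mathbf b\in\mathbb R^n$, let

$$f(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2,\qquad \nabla f(\mathbf x)=A^\top(A\mathbf x-\mathbf b). \tag{3.1}$$

Since $f$ is convex, every point with zero gradient is a minimizer.

**Fact 3.1.1.** *Let $A\ne0$ have smallest positive singular value $\sigma$. Then $\sigma\|\mathbf u\|\le\|A^\top\mathbf u\|\le\|A\|\,\|\mathbf u\|$ for every $\mathbf u\in\operatorname{range}(A)$.*

*Proof.* Expand $\mathbf u$ in the left singular vectors of $A$ that have positive singular values. □

## 3.2 Adagrad

Fix $\eta,\epsilon>0$ and write $\mathbf g_k=\nabla f(\mathbf x_k)$. The iteration of [10, (5.15), (5.16), (5.41)] is

$$\mathbf x_{k+1}=\mathbf x_k-G_k\mathbf g_k,\qquad G_k=\operatorname{diag}_i\left(\frac{\eta}{\sqrt{\sum_{l=0}^k\mathbf g_l(i)^2+k\epsilon}}\right). \tag{3.2}$$

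A denominator can vanish only when $k=0$ and $\mathbf g_0(i)=0$, in which case we leave that coordinate unchanged. The convergence proof does not depend on this convention. Directly from (3.2),

$$0\prec G_k\preceq\frac{\eta}{\sqrt{k\epsilon}}\,I\qquad(k\ge1). \tag{3.3}$$

# Chapter 4. Behaviour of Adagrad in Underdetermined Linear Regression

## 4.1 Convergence of Adagrad

Theorem 5.3.6 of [10] is the convergence assertion of the following theorem in the case $n<d$, $\mathbf x_0=\mathbf 0$.

**Theorem 4.1.1.** *Let $A\in\mathbb R^{n\times d}$, $\mathbf b\in\mathbb R^n$, $\mathbf x_0\in\mathbb R^d$ and $\eta,\epsilon>0$ be arbitrary. Then the iterates (3.2) for the objective (3.1) satisfy $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|<\infty$ and converge to a minimizer $\mathbf x^*$ of $f$.*

*Proof.* The case $A=0$ is trivial, so let $A\neq0$. Let $\mathbf p$ be the orthogonal projection of $\mathbf b$ onto $\operatorname{range}(A)$, and put $\mathbf u_k=A\mathbf x_k-\mathbf p$ and $r_k=\|\mathbf u_k\|$. Then $\mathbf g_k=A^\top\mathbf u_k$, so Fact 3.1.1 gives

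$$\sigma r_k\le\|\mathbf g_k\|\le\|A\|\,r_k. \tag{4.1}$$

By (3.3), there is a $K\ge1$ such that $\|A\|^2G_k\preceq I$ for all $k\ge K$. For these $k$, squaring $\mathbf u_{k+1}=\mathbf u_k-AG_k\mathbf g_k$ gives

$$r_k^2-r_{k+1}^2=2\,\mathbf g_k^\top G_k\mathbf g_k-\|AG_k\mathbf g_k\|^2\ \ge\ \mathbf g_k^\top G_k\mathbf g_k\ \ge\ 0. \tag{4.2}$$

Thus $r_k$ is bounded, and $M=\sup_k\|\mathbf g_k\|$ is finite by (4.1). For $k\ge1$, each quantity under the square root in (3.2) is at most $k(2M^2+\epsilon)$. Hence $G_k\succeq ck^{-1/2}I$ with $c=\eta/\sqrt{2M^2+\epsilon}$. For $k\ge K$, (4.2) and (4.1) now give

$$2r_k(r_k-r_{k+1})\ \ge\ r_k^2-r_{k+1}^2\ \ge\ \frac{c}{\sqrt k}\|\mathbf g_k\|^2\ \ge\ \frac{c\sigma}{\sqrt k}\,r_k\|\mathbf g_k\|.$$

Cancelling $r_k$, we obtain

$$\frac{\|\mathbf g_k\|}{\sqrt k}\ \le\ \frac{2}{c\sigma}\,(r_k-r_{k+1}). \tag{4.3}$$

(If $r_k=0$, both sides vanish by (4.1) and (4.2).) The right side telescopes, so $\sum_{k\ge1}\|\mathbf g_k\|/\sqrt k<\infty$.

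By (3.3), $\|\mathbf x_{k+1}-\mathbf x_k\|\le\eta\|\mathbf g_k\|/\sqrt{k\epsilon}$, so the steps are summable and $\mathbf x_k$ has a limit $\mathbf x^*$. Then $\|\mathbf g_k\|\to\|\nabla f(\mathbf x^*)\|$, and this limit must be zero because $\sum_k 1/\sqrt k$ diverges. Therefore $\mathbf x^*$ minimizes $f$. □

For comparison, the proof in [10] has five stages:

1. a bound on the spectral norm of $I-AG_kA^\top$ (Lemma 5.3.2);
2. an infinite-product criterion and the integral test (Lemma 5.3.3);
3. a Bernoulli-type inequality (Lemma 5.3.4);
4. an induction bounding the product by a multiple of $k^{-p}$ with $p>1$ (Lemma 5.3.5);
5. a comparison of the steps with that series.

Above, the scalar inequality (4.2) and the bound on $G_k$ that follows it replace the first stage. The single inequality (4.3) replaces the other four, and gives both the existence and the optimality of the limit. Unlike the approach of [2, 12], the proof needs no changing metric, no splitting of coordinates and no argument about cluster points.

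**Remark.** Theorem 5.3.6 of [10] is stated without a rank assumption. However, the bound $\|I-AG_kA^\top\|<1$ in its proof requires full row rank, since this matrix fixes every vector in the null space of $A^\top$. Theorem 4.1.1 covers the statement as written, including rank-deficient and inconsistent systems.

Although the proof used no rate, one follows from it. The constants $K$ and $c$ depend on $A,\mathbf b,\mathbf x_0,\eta$ and $\epsilon$.

**Corollary 4.1.1.1.** *In the setting and notation above, with $A\ne0$, every $k\ge K$ satisfies*

$$\|\mathbf x_k-\mathbf x^*\|\le\frac{2\eta}{c\sigma\sqrt\epsilon}\,r_k,\qquad r_k\le r_K\,e^{-c\sigma^2(\sqrt k-\sqrt K)}.$$

*Proof.* For the first bound, sum (4.3) from $k$ onward and use (3.3). For the second, (4.3) and (4.1) give $r_{l+1}\le\bigl(1-c\sigma^2/(2\sqrt l)\bigr)r_l$ for $l\ge K$. Now use $1-t\le e^{-t}$ and $1/(2\sqrt l)\ge\sqrt{l+1}-\sqrt l$. □

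## 4.2 Beyond Least Squares

The proof uses neither the diagonal form of $G_k$ nor the exact quadratic form of $f$ in an essential way. In the next theorem, $S_k$ may be $\sum_{l\le k}\mathbf g_l\mathbf g_l^\top$, its diagonal part, or its trace times $I$. These choices give full-matrix, diagonal and scalar Adagrad, each with the growing perturbation.

**Theorem 4.2.1.** *Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, $L>0$, and a finite infimum $f_*$. Suppose that, for some $\mu>0$ and all $\mathbf x$,*

$$\|\nabla f(\mathbf x)\|^2\ge2\mu\,(f(\mathbf x)-f_*). \tag{4.4}$$

*Let $\eta,\epsilon>0$ and $\mathbf x_0,\mathbf x_1\in\mathbb R^d$ be arbitrary. For $k\ge1$, let $\mathbf x_{k+1}=\mathbf x_k-G_k\mathbf g_k$, where $G_k=\eta(S_k+k\epsilon I)^{-1/2}$ and $S_k$ is symmetric with $0\preceq S_k\preceq\bigl(\sum_{l=0}^k\|\mathbf g_l\|^2\bigr)I$. Then $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|<\infty$, and $\mathbf x_k$ converges to a global minimizer of $f$.*

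*Proof.* Put $r_k=\sqrt{2(f(\mathbf x_k)-f_*)}$. The descent lemma [7, Lemma 1.2.3] states that

$$f(\mathbf y)\le f(\mathbf x_k)+\mathbf g_k^\top(\mathbf y-\mathbf x_k)+\tfrac L2\|\mathbf y-\mathbf x_k\|^2\quad\text{for all }\mathbf y.$$

Taking $\mathbf y=\mathbf x_k-\mathbf g_k/L$ and using (4.4) gives $\sqrt\mu\,r_k\le\|\mathbf g_k\|\le\sqrt L\,r_k$, which replaces (4.1). Taking $\mathbf y=\mathbf x_{k+1}$ gives

$$r_k^2-r_{k+1}^2\ge2\,\mathbf g_k^\top G_k\mathbf g_k-L\|G_k\mathbf g_k\|^2\ge\mathbf g_k^\top G_k\mathbf g_k$$

as soon as $LG_k\preceq I$, which replaces (4.2). The hypothesis on $S_k$ gives (3.3), and it gives $G_k\succeq ck^{-1/2}I$ when the gradients are bounded. The rest of the proof of Theorem 4.1.1 applies with $\sigma=\sqrt\mu$. The limit has zero gradient, so it is a global minimizer by (4.4). □

## 4.3 Adagrad and Gradient Descent in the Early Iterations

The other principal result of [10], Theorem 5.4.3, compares the steps $\Delta\mathbf x_k=\mathbf x_{k+1}-\mathbf x_k$ of Adagrad with those of gradient descent on (3.1). It also has a short proof, because (3.2) never moves a coordinate by more than $\eta$. The estimate of the gradient coordinates below follows [10]. We write $A(:,i)$ for column $i$ of $A$.

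**Theorem 4.3.1.** *Run (3.2) and gradient descent on (3.1), both from $\mathbf 0$ and with step size $\eta>0$, where $\eta\|A\|^2\le2$. Suppose that $\beta=|A(:,i)^\top\mathbf b|$ is positive and that $\beta\ge\delta\|A(:,i)\|$ for some $\delta>0$. If*

$$1\le k\le\frac{\delta}{2\eta\|A\|\max\{\|A^\top\mathbf b\|,\sqrt d\}},$$

*then*

$$\frac{1}{3\sqrt k\sqrt{(3\beta/2)^2+\epsilon}}\ \le\ \frac{|\Delta\mathbf x_k^{ada}(i)|}{|\Delta\mathbf x_k^{gd}(i)|}\ \le\ \frac{3}{\sqrt k\sqrt{(\beta/2)^2+\epsilon}}. \tag{4.5}$$

*Proof.* Let $l\le k$. For Adagrad, $\|\mathbf x_l\|\le\eta l\sqrt d$. For gradient descent, successive gradients are related by the matrix $I-\eta A^\top A$, which has norm at most one, so $\|\mathbf x_l\|\le\eta l\|A^\top\mathbf b\|$. In both cases $\|A\mathbf x_l\|\le\delta/2$, and therefore

$$|\mathbf g_l(i)-\mathbf g_0(i)|=|A(:,i)^\top A\mathbf x_l|\le\beta/2.$$

Since $|\mathbf g_0(i)|=\beta$, both methods have $\beta/2\le|\mathbf g_l(i)|\le3\beta/2$. The ratio in (4.5) equals

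$$\frac1{|\mathbf g_k^{gd}(i)|}\cdot\frac{t}{\sqrt{t^2+s}},\qquad t=|\mathbf g_k^{ada}(i)|,\quad s=\sum_{l=0}^{k-1}\mathbf g_l^{ada}(i)^2+k\epsilon.$$

The upper bound follows from $s\ge k\bigl((\beta/2)^2+\epsilon\bigr)$. For the lower bound, $t/\sqrt{t^2+s}$ increases with $t$, so we may replace $t$ by $\beta/2$. It remains to note that

$$(\beta/2)^2+s\le\tfrac54\beta^2+(k-1)\tfrac94\beta^2+k\epsilon\le k\bigl((3\beta/2)^2+\epsilon\bigr).\qquad\square$$

**Remark.** This range of $k$ contains the range in [10], which has $\|A^\top\mathbf b\|/\min_j|(A^\top\mathbf b)_j|\ge\sqrt d$ in place of $\sqrt d$. The second step-size condition imposed there is not needed. The lower bound in [10, (5.63)] is printed with the constant $3$ where (4.5) has $1/3$, and in that form it is false. Indeed, take $A=(1\ \ 1)$, $\mathbf b=1$, $\delta=k=1$ and $\eta\le1/4$. The ratio is $\bigl(1+(1-2\eta)^2+\epsilon\bigr)^{-1/2}$, which is smaller than $3(9/4+\epsilon)^{-1/2}$.

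# Chapter 5. Conclusion

For Adagrad with perturbation $k\epsilon$, $\epsilon>0$, convergence on least-squares problems follows from one telescoping inequality, with no assumption on rank, starting point or positive step size (Theorem 4.1.1). The same inequality handles objectives that are bounded below, have a Lipschitz gradient and satisfy (4.4) (Theorem 4.2.1).

The growth of the perturbation is what guarantees eventual descent in (4.2). It would be interesting to find an equally short argument for a fixed perturbation and an arbitrary step size, which is the setting of [12]. Our proof also does not identify which minimizer Adagrad selects, a question raised in [10].
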